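\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\gs}{g_{\mathrm s}}
\newcommand{\rme}{\mathrm e}
\newcommand{\rmi}{\mathrm i}
\newcommand{\rmd}{\mathrm d}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Str}{Str}
\DeclareMathOperator{\Sdet}{Sdet}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{A Dirac Sea for Matrix Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
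\maketitle

\begin{abstract}
Mari\~no, Schiappa and Schwick traced the missing instanton sectors of matrix models to ``anti-eigenvalues'', integration variables of negative charge. We show that anti-eigenvalues can be actual random particles, whose existence is forced by the loop equations. Take any probability law for a resolvent which is holomorphic off the real axis, has finite moments and a spectral gap, and obeys the $\beta=2$ loop equations. Without assuming that the spectral density is positive, or even a measure, we prove that it consists of point charges $+1$ or $-1$. For the square complex matrix model, with a polynomial potential of odd degree and positive leading coefficient, we deduce that there is exactly one such law with bounded spectrum for every real $N$. If $N$ is not an integer, it has infinitely many eigenvalues and infinitely many anti-eigenvalues. The relative probability that $\ell$ eigenvalues and $\bar\ell$ anti-eigenvalues tunnel is then exactly the proposed supermatrix integral, times $(2\sin\pi N)^{2\bar\ell}$. For regular one-cut potentials with $V(x)/x>0$ we expand it to all orders in $1/N$, and find the action of the non-physical sheet. In the hermitian model, by contrast, the two species never coexist.
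\end{abstract}

\tableofcontents

\section{Introduction and Summary}

The oldest instantons of matrix models have a plain probabilistic meaning. When the potential has a second well, an eigenvalue is occasionally found there, and the one-instanton amplitude is the probability of this event \cite{d91,msw07,msw08}. The transseries which solve the string equations contain many more sectors, since every instanton action comes together with its negative \cite{gikm,asv}.

Mari\~no, Schiappa and Schwick \cite{mss} explained the additional sectors by letting eigenvalues tunnel on the non-physical sheet of the spectral curve. Seen from the physical sheet, such an object has the opposite charge, and they called it an anti-eigenvalue. They wrote down an integral for the sector with $\ell$ eigenvalues and $\bar\ell$ anti-eigenvalues, identified it with a physical supermatrix integral \cite{am,y}, and compared the resulting picture to a Dirac sea. These integrals have since been related to D-branes of negative tension \cite{sst}, found in a unitary matrix model \cite{emm}, and assembled into complete transseries \cite{k1,k2}. In all of this work an anti-eigenvalue is an integration variable in a signed or complex correction term. Negative branes, moreover, are usually associated with a loss of unitarity \cite{v14,dhjv}.

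This leaves two questions. Is there a probability measure in which anti-eigenvalues are present, and in which the new amplitudes are probabilities? And is there a principle which produces these two kinds of particle and no others? We answer both by discarding the matrix and keeping only its loop equations. We ask for all probability laws of the traces which satisfy them. The rank $N$ is then a real parameter, and the spectral density may be an arbitrary real hyperfunction.

Loop equations are known to characterize random matrices once the particles are given. Eynard \cite{e19} showed that all solutions on symmetric polynomials in $N$ variables are eigenvalue integrals. Bourgade and Huang \cite{bh} characterized the sine and Airy point processes by their loop equations; see also \cite{hp}. In our setting the particles have to be derived, along with their charges. The closest phenomenon that we know is the rigidity of the Dean--Kawasaki equation, whose positive measure-valued solutions must be atomic \cite{klr}.

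There is one further ingredient. Harmonic analysis on the infinite symmetric group has produced the $z$-measures of Kerov, Olshanski and Vershik \cite{kov}. Borodin and Olshanski \cite{bo} described them as point processes on two half-lines, and they are known to continue the Laguerre ensemble analytically in $N$ \cite{o}. We use these measures as building blocks. What is new here is that the loop equations force them, and that for non-linear potentials they realize the instanton calculus of \cite{mss}.

The paper is organized as follows. Section~\ref{sec:results} formulates the problem and states four theorems. Theorem~\ref{t:local} is local. If a probabilistic solution with finite moments has a gap somewhere in an interval, then its spectrum in the whole interval is discrete, with all charges $+1$ or all charges $-1$. The two species can therefore meet only at a singular point of the loop equations. The hermitian model has no such point, but the complex matrix model has one at the origin. Theorem~\ref{t:sea} says that the square complex model, with a polynomial potential of odd degree and positive leading coefficient, has exactly one solution with bounded real spectrum and finite moments for each real $N$. For $N\notin\Z$ this solution has infinitely many particles of both kinds. Theorem~\ref{t:exact} identifies its tunneling probabilities with the integrals of \cite{mss} at finite $N$. Theorem~\ref{t:largeN} gives their large $N$ expansion, for regular one-cut potentials with $V(x)/x>0$.

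Section~\ref{sec:particles} proves Theorem~\ref{t:local}. The main step is a conservation law for the phase of the characteristic polynomial, which carries information from the gap into the spectrum. Section~\ref{sec:sea} proves the other three theorems, using a genus expansion at non-integer $N$ which is established in appendix~\ref{app}. Section~\ref{sec:examples} gives examples and checks, including an example which shows that the gap is necessary.

Several directions remain open. We prove nothing about Borel summability or Stokes constants. The resonant sectors with both species at the \emph{same} saddle are not realized by our measures, and Theorem~\ref{t:local} shows that no solution of this kind can realize them. The conservation law uses $\beta=2$, and we do not know a substitute for other $\beta$. We also assume throughout that the spectrum is real, and it would be interesting to know whether this follows from the other assumptions.

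\section{Loop Equations Without Matrices}\label{sec:results}

\subsection{Loop Equations and Their Ensembles}

Let $V$ be a non-constant real polynomial with $V(0)=0$. We absorb the string coupling into $V$ until it is needed. The \emph{hermitian model} has eigenvalue weight $\Delta(\lambda)^2\prod_j\rme^{-V(\lambda_j)}$ on $\R^N$, where $\Delta$ is the Vandermonde determinant. In the \emph{complex model}, $M$ is a square complex matrix times its adjoint, and the same weight is restricted to $(0,\infty)^N$. Put $p_k=\Tr M^k$, $p_0=N$, and
\begin{equation}
\Lambda(z)=-\sum_{k\ge1}\frac{p_k}{k z^k},\qquad
Y=\frac Nz+\Lambda'-\frac{V'}2,\qquad
\Phi=\im\Big(N\log z+\Lambda-\frac V2\Big).
\end{equation}
Thus $Y+V'/2$ is the resolvent. The phase $\Phi$ is defined for $\im z>0$, where $Y=2\rmi\,\partial_z\Phi$.

Let $\sigma(x)=1$ in the hermitian model and $\sigma(x)=x$ in the complex model. Integration by parts along the vector field $v_z(x)=\sigma(x)/\big(\sigma(z)(z-x)\big)$ gives the loop equations
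\begin{equation}\label{loop}
\E\Big[\big(Y(z)^2-T(z)\big)F+\delta_zF\Big]=0,\qquad z\notin\R .
\end{equation}
The derivation $\delta_z$ acts by
\begin{equation}\label{delta}
\begin{gathered}
\delta_zY(u)=\partial_uK(z,u),\qquad 2\rmi\,\delta_z\Phi(u)=K(z,u)-K(z,\bar u),\\
K(z,u)=\frac{Y(z)-Y(u)}{z-u}+r(z)Y(u)+s(z,u),
\end{gathered}
\end{equation}
and the coefficients are
\begin{equation}\label{coeff}
\begin{gathered}
T(z)=\frac{V'(z)^2}4-\frac1{\sigma(z)}\Tr\frac{(\sigma V')(z)-(\sigma V')(M)}{z-M},\\
r=\frac{\sigma'}{\sigma},\qquad s(z,u)=\frac{V'(z)-V'(u)}{2(z-u)}+\frac{r(z)V'(u)}2 .
\end{gathered}
\end{equation}
The test function $F$ is any smooth function of finitely many of the quantities $\rme^{2\rmi\Phi(u)}$, $Y(u)$ and $Y(\bar u)$, which is polynomially bounded together with its first derivatives. Polynomials in $Y$ give the usual hierarchy for correlators. Oscillating exponentials give the Virasoro constraints with imaginary sources, and including them avoids a moment problem.

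The function $T$ is linear in finitely many $p_k$. The equations therefore make sense with no matrix behind them.

\begin{definition}\label{d:ens}
Let $N\in\R$. An \emph{ensemble} of the hermitian or complex model is a joint law of real random variables $p_1,p_2,\dots$ such that:
\begin{enumerate}
\item almost surely, $\Lambda$ converges for large $|z|$ and continues holomorphically to $\C\setminus\R$;
\item the $p_k$ have moments of all orders, and all moments of $Y(z)$ are locally bounded on $\C\setminus\R$;
\item the equations \eqref{loop}--\eqref{coeff} hold.
\end{enumerate}
\end{definition}

The first condition says that the spectrum is real and bounded. It places no restriction on the sign of $\im Y$, or on the growth of $Y$ near the real axis.

We also need a local version. Its form includes double-scaled loop equations, where $r=s=0$.

\begin{definition}
Let $I\subset\R$ be an open interval and $\mathcal U=\{\re z\in I,\ |\im z|<\eta_0\}$. A \emph{local ensemble} on $I$ consists of a random real harmonic function $\Phi$ on the upper half of $\mathcal U$, taken modulo $\pi$, and a random holomorphic function $T$ on $\mathcal U$. Put $Y=2\rmi\,\partial_z\Phi$ and $Y(\bar z)=\overline{Y(z)}$. We require that all moments of $Y$ and $T$ are locally bounded on their domains, and that \eqref{loop} and \eqref{delta} hold with deterministic holomorphic functions $r$ on $\mathcal U$ and $s$ on $\mathcal U^2$.

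The local ensemble \emph{has a gap} if, for every $\epsilon>0$, there is a non-empty open subinterval of $I$ on which $\rme^{2\rmi\Phi(x+\rmi0)}=1$ identically with probability at least $1-\epsilon$.
\end{definition}

An ensemble of the hermitian model is a local ensemble on $\R$. It has a gap, since $\Phi$ vanishes on the positive axis beyond the radius of convergence of $\Lambda$. An ensemble of the complex model is a local ensemble with a gap on $(0,\infty)$. It is also one on $(-\infty,0)$, after subtracting the constant $\pi N$ from $\Phi$.

\subsection{How the Loop Equations Produce Particles}

\begin{theorem}\label{t:local}
For a local ensemble with a gap, the following statements hold.
\begin{enumerate}
\item[(a)] Almost surely $Y$ is meromorphic on $\mathcal U$, with simple poles of residue $\pm1$. The number of poles in a compact subinterval of $I$ has finite mean.
\item[(b)] Almost surely all poles in $I$ have the same residue $q$, which may be random.
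\item[(c)] Let $J\subset I$ be an open interval which almost surely contains finitely many poles $\lambda_1<\dots<\lambda_n$, and put $Y_J=Y-\sum_jq/(z-\lambda_j)$. Given $n$, $q$ and $Y_J$, these poles have density proportional to
\begin{equation}\label{gibbs}
\Delta(\lambda)^2\prod_{j=1}^n\exp\Big(2q\int^{\lambda_j}Y_J(x)\,\rmd x\Big).
\end{equation}
\end{enumerate}
\end{theorem}

Poles of residue $+1$ are \emph{eigenvalues} and poles of residue $-1$ are \emph{anti-eigenvalues}. By \eqref{gibbs} the latter feel the opposite potential, as in \cite{mss}.

\begin{corollary}
The hermitian model with $N\ne0$ has an ensemble only if $N\in\Z$ and $\operatorname{sign}(N)V$ is bounded below. The ensemble then consists of $|N|$ particles of charge $\operatorname{sign}(N)$, distributed as in the matrix integral with potential $\operatorname{sign}(N)V$.
\end{corollary}

\begin{proof}
Take $J=\R$. The function $Y_J+V'/2$ is entire and vanishes at infinity, so it is zero and $N=qn$. The density \eqref{gibbs} must be integrable.
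\end{proof}

\subsection{How Anti-Eigenvalues Become Unavoidable}

\begin{theorem}\label{t:sea}
Let $V$ have odd degree and positive leading coefficient. For every $N\in\R$ the complex model has exactly one ensemble $\PP_N$. Almost surely,
\begin{equation}
p_k=\sum_i x_i^k-\sum_j\bar x_j^{\,k}\quad(k\ge1),\qquad x_i>0>\bar x_j,\qquad \sum_ix_i+\sum_j|\bar x_j|<\infty .
\end{equation}
For integer $N\ge0$ it is the matrix integral, and for integer $N<0$ it has $|N|$ anti-eigenvalues and no eigenvalues. For $N\notin\Z$ there are almost surely infinitely many eigenvalues $x_i$ and infinitely many anti-eigenvalues $\bar x_j$.
\end{theorem}

As in \cite{mss}, a bar on a real quantity is a label and does not denote conjugation. The particles accumulate at the origin from both sides, and this accumulation is the Dirac sea of the title.

Fix a bounded open interval $J\ni0$. Let $\langle\cdot\rangle^J_N$ be the expectation under $\PP_N$ conditioned on all particles lying in $J$. Let $Z_N$ be the partition function and $Z^J_N$ its restriction to this event. They are defined in \eqref{Z} below, and for positive integer $N$ they have the usual measure $\frac1{N!}\prod_j\frac{\rmd\lambda_j}{2\pi}$. For real $u$ outside $J$, put
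\begin{equation}
|\Sdet(u-M)|=|u|^N\,\frac{\prod_i(1-x_i/u)}{\prod_j(1-\bar x_j/u)},
\end{equation}
where $N$ is the rank of the ensemble being averaged. Choose Borel sets $\mathcal C\subset(0,\infty)\setminus J$ and $\bar{\mathcal C}\subset(-\infty,0)\setminus J$. Let $\PP_N(\ell|\bar\ell)$ be the probability that exactly $\ell$ particles lie in $\mathcal C$, exactly $\bar\ell$ lie in $\bar{\mathcal C}$, and all the others lie in $J$.

\begin{theorem}\label{t:exact}
Let $V$ be as in Theorem~\ref{t:sea} and let $N\notin\Z$. For all $\ell,\bar\ell\ge0$, with $N'=N-\ell+\bar\ell$,
\begin{multline}\label{exact}
\frac{\PP_N(\ell|\bar\ell)}{\PP_N(0|0)}=\frac{(2\sin\pi N)^{2\bar\ell}}{\ell!\,\bar\ell!}\,\frac{Z^J_{N'}}{Z^J_N}
\int_{\mathcal C^\ell}\prod_{i}\frac{\rmd x_i}{2\pi}\int_{\bar{\mathcal C}^{\bar\ell}}\prod_{j}\frac{\rmd\bar x_j}{2\pi}\;
\frac{\Delta(x)^2\Delta(\bar x)^2}{\prod_{i,j}(x_i-\bar x_j)^2}\\
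\times\rme^{-\sum_iV(x_i)+\sum_jV(\bar x_j)}
\left\langle\frac{\prod_i|\Sdet(x_i-M)|^2}{\prod_j|\Sdet(\bar x_j-M)|^2}\right\rangle^J_{N'} .
\end{multline}
\end{theorem}

Apart from the sine, this is the formula proposed in \cite[\S\S3.2--3.3]{mss}, including its combinatorial factor and its shift of $N$. Here every integral converges absolutely. The sine vanishes at integer $N$, which is why an ordinary matrix never displays an anti-eigenvalue.

Now replace $V$ by $V/\gs$ and fix the 't~Hooft coupling $t=\gs N>0$. Let $\mu$ be the equilibrium measure of mass $t$ on $[0,\infty)$. We call $(V,t)$ \emph{regular one-cut} if $\mu$ has support $[0,b]$, the spectral curve is
\begin{equation}
y(z)=V'(z)-2\int\frac{\rmd\mu(x)}{z-x}=\mathsf M(z)\sqrt{\frac{z-b}{z}},\qquad \mathsf M>0\text{ on }[0,b],
\end{equation}
and the effective potential $V_{\rm eff}(x)=V(x)-2\int\log|1-x/x'|\,\rmd\mu(x')$ is positive on $(b,\infty)$. For real $x\notin[0,b]$ define $\zeta(x)$ by $x=\frac b4(\zeta+2+\zeta^{-1})$ and $|\zeta|>1$. With $G_2$ the Barnes function, set
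\begin{equation}
\mathcal A_\ell(x)=\frac{G_2(\ell+1)}{(2\pi)^{\ell/2}}\;\rme^{-\ell\,|V_{\rm eff}(x)|/\gs}
\left(\frac{\gs\,b^2}{16\,|V''_{\rm eff}(x)|\,x^2(x-b)^2}\right)^{\ell^2/2}.
\end{equation}

\begin{theorem}\label{t:largeN}
Assume that $(V,t)$ is regular one-cut and that the polynomial $V(x)/x$ is positive on $\R$. Let $J=(-\delta,b+\delta)$ with $\delta$ small. The following statements hold as $N\to\infty$ through non-integers, uniformly in the fractional part of $N$.
\begin{enumerate}
\item[(a)] $\PP_N(0|0)=1-O(\rme^{-cN})$ for some $c>0$, and $\log Z_N$ has the same genus expansion as the matrix integral.
\item[(b)] Let $\mathcal C$ be a small closed neighborhood of a non-degenerate local minimum $x^\star>b$ of $V_{\rm eff}$. Let $\bar{\mathcal C}$ be one of a non-degenerate local minimum $\bar x^\star<0$ of $-V_{\rm eff}$. For fixed $\ell$ and $\bar\ell$,
\begin{equation}\label{oneloop}
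\frac{\PP_N(\ell|\bar\ell)}{(2\sin\pi N)^{2\bar\ell}}\simeq
\mathcal A_\ell(x^\star)\,\mathcal A_{\bar\ell}(\bar x^\star)
\left|\frac{\zeta(x^\star)\zeta(\bar x^\star)-1}{\zeta(x^\star)-\zeta(\bar x^\star)}\right|^{2\ell\bar\ell}
\Big(1+\sum_{k\ge1}c_k\,\gs^k\Big).
\end{equation}
The asymptotic series is the one obtained by inserting the genus expansion of the matrix integral into \eqref{exact} and applying Laplace's method. If $\ell=0$ or $\bar\ell=0$, the corresponding minimum need not exist.
\end{enumerate}
\end{theorem}

The action of an anti-eigenvalue is $-V_{\rm eff}(\bar x^\star)=\int_0^{\bar x^\star}(-y)\,\rmd x>0$, which is the integral of $y\,\rmd x$ on the non-physical sheet. The factors $\mathcal A_\ell$ and $\mathcal A_{\bar\ell}$ are the forward and backward one-loop amplitudes of \cite[\S3.4]{mss} for the cut $[0,b]$, with each action measured from the nearest endpoint.

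\section{Particles from the Loop Equations}\label{sec:particles}

This section proves Theorem~\ref{t:local}. Write $z=x+\rmi\eta$, $w=\bar z$, and
\[
X=\eta\,|Y(z)|=\eta\,|\nabla\Phi| .
\]
The point $x$ stays in a compact subset of $I$, and $0<\eta\le\eta_1<\eta_0$. The constants in \eqref{fourth}, \eqref{a}, \eqref{b} and \eqref{count} depend only on these choices, on the cutoff $\phi$ below, and on local bounds for $r$, $s$ and $\E|T|^2$. We shall need this uniformity in subsection~\ref{sub:unique}.

\subsection{A Fourth-Moment Identity}

We first test the loop equation against its own complex conjugate, an idea taken from \cite{bmp}. The choice $F=1$ gives $\E\,Y(w)^2=\E\,T(w)$. Hence $\E\,Y(w)^2$ and $\E\,Y(w)Y'(w)$ are bounded. The choice $F=Y(w)^2$ gives
\[
\E|Y(z)|^4=\E\big[T(z)Y(w)^2\big]-2\,\E\Big[Y(w)\Big(\frac{Y(z)-Y(w)}{(z-w)^2}-\frac{Y'(w)}{z-w}+r(z)Y'(w)+\partial_ws(z,w)\Big)\Big].
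\]
Multiply by $\eta^4$ and use $(z-w)^2=-4\eta^2$. By the Cauchy--Schwarz inequality,
\[
\E X^4=\tfrac12\,\E X^2+O\big(\eta^2+\eta^2(\E X^4)^{1/2}\big).
\]
It follows that
\begin{equation}\label{fourth}
\E X^4\le C,\qquad \E X^4\le\tfrac12\,\E X^2+C\eta^2 .
\end{equation}

\subsection{A Conservation Law for the Phase}

Next take the bounded test function $\mathcal O=\rme^{2\rmi\Phi(z)}$. For a matrix it is $\det(z-M)/\det(w-M)$, up to a deterministic phase. We have $\partial_z\mathcal O=Y(z)\mathcal O$ and $\partial_w\mathcal O=-Y(w)\mathcal O$, while
\[
\delta_z\mathcal O=\big(K(z,z)-K(z,w)\big)\mathcal O,\qquad
\delta_w\mathcal O=\big(K(w,z)-K(w,w)\big)\mathcal O .
\]
Put $\Theta(x,\eta)=\E\,\mathcal O$. Since $\partial_z+\partial_w=\partial_x$, the loop equations at $z$ and at $w$ become
\begin{align*}
\partial_z^2\Theta-\frac{\partial_x\Theta}{2\rmi\eta}+r(z)\,\partial_x\Theta&=\E[T(z)\mathcal O]+O(\eta),\\
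\partial_w^2\Theta+\frac{\partial_x\Theta}{2\rmi\eta}+r(w)\,\partial_x\Theta&=\E[T(w)\mathcal O]+O(\eta),
\end{align*}
where the errors come from $s$. These are the familiar second-order equations of degenerate fields \cite{bpz}. We have $\E|T(z)-T(w)|=O(\eta)$, so their sum and difference are
\begin{align}
\tfrac12(\partial_x^2-\partial_\eta^2)\Theta+\big(r(z)+r(w)\big)\partial_x\Theta&=O(1),\label{sum}\\
-\rmi\,\partial_x\partial_\eta\Big(\frac\Theta\eta\Big)+\frac{r(z)-r(w)}{\eta}\,\partial_x\Theta&=O(1).\label{diff}
\end{align}

Integrate \eqref{diff} against $\chi\in C_c^\infty(I)$ and use $|\Theta|\le1$. This shows that $\eta^{-1}\int\chi'\Theta\,\rmd x$ has a bounded derivative in $\eta$. Consequently
\begin{equation}\label{cons}
\int(\phi_1-\phi_2)\,\Theta\,\rmd x=O(\eta)\qquad\text{whenever }\phi_1,\phi_2\in C_c^\infty(I),\quad\int\phi_1=\int\phi_2 .
\end{equation}
This is the conservation law: the boundary value of $\Theta$ does not depend on $x$.

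Fix a non-negative $\phi\in C_c^\infty(I)$ and define
\[
\mathsf a(\eta)=\E\int\phi\,\sin^2\Phi\,\rmd x=\frac12\int\phi\,(1-\re\Theta)\,\rmd x,\qquad
\mathsf b(\eta)=\E\int\phi\,X^2\,\rmd x .
\]
Apply \eqref{cons} with $\phi_1=\phi$, and with $\phi_2\ge0$ supported in the subinterval provided by the gap. We obtain $\limsup_{\eta\to0}\mathsf a(\eta)\le\epsilon\int\phi$ for every $\epsilon$, so $\mathsf a(0^+)=0$. This is the only use of the gap. Integrating \eqref{sum} against $\phi$ gives $|\mathsf a''|\le C$. As $\mathsf a$ is bounded, so is $\mathsf a'$, and therefore
\begin{equation}\label{a}
\mathsf a(\eta)\le C\eta .
\end{equation}

Since $\Phi$ is harmonic, $(\partial_x^2+\partial_\eta^2)\sin^2\Phi=2|\nabla\Phi|^2\cos2\Phi$. Thus
\[
\E\int\phi\,X^2\cos2\Phi\,\rmd x=\frac{\eta^2}2\Big(\mathsf a''+\E\int\phi''\sin^2\Phi\,\rmd x\Big)=O(\eta^2).
\]
Now use
\[
X^2=X^2\cos2\Phi+2X^2\sin^2\Phi\le X^2\cos2\Phi+X^4+\sin^2\Phi .
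\]
Together with \eqref{fourth}, this gives $\mathsf b\le\frac12\mathsf b+\mathsf a+C\eta^2$. The coefficient $\frac12$ lets us absorb the first term, and we conclude that
\begin{equation}\label{b}
\mathsf b(\eta)\le C\eta .
\end{equation}

\subsection{The Spectrum Is Discrete}

Let $J$ be a compact interval near which $\phi=1$. The bounds \eqref{a} and \eqref{b} control an energy of Modica--Mortola type \cite{mm},
\[
\mathcal E(\eta)=\int_J\Big(\frac{\sin^2\Phi}\eta+\eta\,|\nabla\Phi|^2\Big)\rmd x,\qquad \E\,\mathcal E(\eta)\le C .
\]
By Fatou's lemma, $\mathcal E_0=\liminf_{\eta\to0}\mathcal E(\eta)$ has mean at most $C$. Also $\iint\phi X^2\,\rmd x\,\rmd\eta$ is almost surely finite. Fix a sample for which both quantities are finite.

The function $|Y|^2$ is subharmonic. Averaging it over discs of radius $\eta/2$ gives $|Y|=O(\eta^{-2})$ near $J$. Hence $\Phi$ grows at most polynomially, and it has a distributional boundary value $\Phi_0$.

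Choose $\eta_k\to0$ with $\mathcal E(\eta_k)\to\mathcal E_0$. Put $\Phi_k=\Phi(\cdot+\rmi\eta_k)$ and $B(\tau)=\int_0^\tau|\sin\tau'|\,\rmd\tau'$. The total variation of $B(\Phi_k)$ on $J$ is
\[
\int_J|\sin\Phi_k|\,|\Phi_k'|\,\rmd x\le\tfrac12\,\mathcal E(\eta_k).
\]
The map $B$ is a homeomorphism of $\R$ with $B(\pi n)=2n$. So the $\Phi_k$ have bounded oscillation. They converge as distributions, hence they are uniformly bounded. By Helly's theorem a subsequence converges pointwise, and its limit represents $\Phi_0$.

Since $\int_J\sin^2\Phi_k\to0$, the function $B(\Phi_0)$ takes values in $2\Z$ almost everywhere. It has bounded variation. Therefore $\Phi_0$ is a step function in the interior of $J$, with finitely many jumps $-\pi q_j$ at points $\lambda_j$, where $q_j\in\Z\setminus\{0\}$ and $2\sum|q_j|\le\frac12\mathcal E_0$.

The harmonic function $\Phi-\sum_jq_j\arg(z-\lambda_j)$ has polynomial growth and a constant boundary value. It extends across the interior of $J$ by Schwarz reflection. Exhausting $I$, we find that $Y$ is meromorphic on $\mathcal U$, with simple poles $\lambda_j$ of integer residue $q_j$, and that
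\begin{equation}\label{count}
\E\sum_{\lambda_j\in J}|q_j|\le C .
\end{equation}

\subsection{The Two Charges}

We now localize the loop equations. Let $v\in C_c^\infty(I)$ be real. Choose a smooth extension $\tilde v$, compactly supported in $\mathcal U$, with $\bar\partial\tilde v=O(|\eta|^3)$. Integrate \eqref{loop} against $-\pi^{-1}\bar\partial\tilde v\,\rmd^2z$, taking $F$ to depend on $Y$ only. Fubini's theorem applies by \eqref{fourth}. The integral extracts the residues in $z$, so $T$, $r$ and $s$ drop out. The result is
\begin{equation}\label{particle}
\E\big[\delta_vF+DF\big]=0,\qquad
D=\sum_j\Big(q_j^2\,v'(\lambda_j)+2q_j\,v(\lambda_j)\,Y_j\Big).
\end{equation}
Here $Y_j$ is the regular part of $Y$ at $\lambda_j$, and $D\in L^2$ by \eqref{fourth}. The derivation $\delta_v=\sum_jv(\lambda_j)\partial_{\lambda_j}$ moves the poles in the support of $v$ and leaves the rest of $Y$ fixed.

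For $h\in C_c^\infty(I)$ we have $\rho(h):=\sum_jq_jh(\lambda_j)=-\pi^{-1}\iint\bar\partial\tilde h\;Y\,\rmd^2z$. The Riemann sums of this integral converge in $L^1$, and by \eqref{count} so do their images under $\delta_v$. Hence \eqref{particle} holds for bounded smooth functions, with bounded derivatives, of finitely many $Y(u)$ and $\rho(h)$. This algebra is stable under the flow $\varphi_\tau$ of $\delta_v$, because the flow changes $Y(u)$ by a quantity of the form $\rho(h)$.

\begin{lemma}\label{l:flow}
Identity \eqref{particle} holds for every bounded measurable $F$ which is continuously differentiable along the flow and has $\delta_vF$ bounded.
\end{lemma}

\begin{proof}
For $F$ in the algebra, apply \eqref{particle} to $F\circ\varphi_\tau$ and integrate in $\tau$:
\[
\E[F\circ\varphi_\tau-F]=-\int_0^\tau\E[D\;F\circ\varphi_{\tau'}]\,\rmd\tau' .
\]
The algebra generates the $\sigma$-field of $Y$, so the monotone class theorem extends this identity to all bounded measurable $F$. Now differentiate at $\tau=0$.
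\end{proof}

Let $J$ be as in Theorem~\ref{t:local}(c). Let $\xi$ consist of the ordered list of residues $(q_1,\dots,q_n)$ in $J$, together with $Y_J=Y-\sum_jq_j/(z-\lambda_j)$. The flows of $v\in C_c^\infty(J)$ preserve $\xi$. Apply the lemma to a bounded function of $\xi$ times a smooth function $f$ with compact support in the open simplex $\{\lambda_1<\dots<\lambda_n\}\subset J^n$. Using countable dense families of $v$ and $f$, we see that the conditional law $\pi_\xi$ of the poles almost surely satisfies
\begin{equation}\label{cond}
\int\sum_j\Big(v(\lambda_j)\big(\partial_jf+f\,\partial_j\log\mathcal W\big)+q_j^2\,v'(\lambda_j)f\Big)\rmd\pi_\xi=0
\end{equation}
for all $v$ and $f$, where
\[
\mathcal W=\prod_{i<j}|\lambda_i-\lambda_j|^{2q_iq_j}\prod_j\exp\Big(2q_j\int^{\lambda_j}Y_J\Big).
\]

Take $f$ supported near one point of the simplex, and take $v$ to vanish near all coordinates of that point except the $j$th. If $v=1$ near the $j$th coordinate, \eqref{cond} says that $\partial_j(\pi_\xi/\mathcal W)=0$. Thus $\pi_\xi$ is proportional to $\mathcal W\,\rmd\lambda$. If instead $v(x)=x$ there, an integration by parts gives
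\[
(q_j^2-1)\int f\,\rmd\pi_\xi=0 .
\]
So $q_j=\pm1$. Finally, two neighboring poles of opposite residue would put a factor $(\lambda_{j+1}-\lambda_j)^{-2}$ into $\mathcal W$. This factor is not integrable, whereas $\pi_\xi$ is a probability measure. All residues in $J$ are therefore equal. Exhausting $I$ by such intervals completes the proof of Theorem~\ref{t:local}. \qed

\section{The Dirac Sea and Its Instanton Calculus}\label{sec:sea}

\subsection{The Flat Measure at Real Rank}

Let $\Omega$ be the set of finite or countable multisets $\omega=\{\lambda_j\}\subset\R\setminus\{0\}$ with $\sum|\lambda_j|<\infty$. Give each point the charge $q_j=\operatorname{sign}\lambda_j$, and define
\[
\Str_Nh=Nh(0)+\sum_jq_j\big(h(\lambda_j)-h(0)\big),\qquad \Pi_\omega(u)=\prod_j(1-\lambda_j/u)^{q_j}.
\]
We omit the subscript $N$ when $h(0)=0$. The numbers $p_k=\Str x^k$ determine $\Pi_\omega$, and hence $\omega$. They satisfy $p_1=\sum|\lambda_j|$ and $|p_k|\le p_1^k$. For smooth $v$ with $v(0)=0$, put
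\begin{equation}
\delta_v\Str h=\Str(vh'),\qquad D_v=(\Str_N\otimes\Str_N)\,k_v,\qquad k_v(x,x')=\frac{v(x)-v(x')}{x-x'} .
\end{equation}
We have $|D_v|\le C(1+p_1)^2\|v\|_{C^3[-p_1,p_1]}$.

Call a measure $m$ on $\Omega$ \emph{flat of rank $N$} if it is finite on every set $\{p_1\le R\}$ and
\begin{equation}\label{flat}
\int(\delta_vF+D_vF)\,\rmd m=0
\end{equation}
for $v=x^{k+1}$, $k\ge0$, and all smooth $F(p_1,\dots,p_n)$ which vanish for large $p_1$. By polynomial approximation on $[-R,R]$, the identity then holds for all smooth $v$ with $v(0)=0$. For the same reason $F$ may also depend on finitely many $\Str h_i$, with $h_i$ smooth and $h_i(0)=0$. For positive integer $N$, the measure $\Delta^2\rmd\lambda$ on $(0,\infty)^N$ is flat.

We use the following facts about the lifted $z$-measure with $z=z'=N$ \cite[\S2, Theorem~I, \S6, Theorem~III]{bo}. For real $N\notin\Z$ there is a probability measure on $\Omega$ under which the Schur functions, written as polynomials in the $p_k$, have means
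\begin{equation}\label{schur}
\E\,s_\kappa=\frac{\dim\kappa}{|\kappa|!}\prod_{(i,j)\in\kappa}(N+j-i)^2 .
\end{equation}
Under this measure $p_1$ has the gamma distribution of shape $N^2$ and is independent of $\omega/p_1$. The positive points form a determinantal process with a real symmetric kernel, and so do the negative points. For positive integer $N$, \eqref{schur} is the classical formula for the Laguerre ensemble.

\begin{lemma}\label{l:flat}
For each $N\in\R$ there is, up to a constant factor, exactly one flat measure of rank $N$. If it is normalized by $\int\rme^{-p_1}\rmd m_N=1$, then $\rme^{-p_1}m_N$ has the moments \eqref{schur}, and $m_N(p_1\le R)=R^{N^2}/\Gamma(N^2+1)$.
\end{lemma}

\begin{proof}
The case $v=x$ of \eqref{flat} says that $m$ is homogeneous of degree $N^2$ under dilations. For $N=0$ this forces $m$ to be concentrated on the empty configuration. For $N\ne0$ it makes $m$ the product of $\varrho^{N^2-1}\rmd\varrho$, where $\varrho=p_1$, with a finite measure on $\{p_1=1\}$.

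For any such product, take $F=f(p_1)H$, with $H$ a polynomial in the $p_l$ of weighted degree $d$. After an integration by parts in $\varrho$, the left side of \eqref{flat} equals $\int f\varrho^{N^2+d+k-1}\rmd\varrho$ times a constant which does not depend on $f$. Flatness is therefore equivalent to the case $f=\rme^{-\varrho}$, that is,
\begin{equation}\label{rec}
\int p_{k+1}H\,\rme^{-p_1}\rmd m=\int(\delta_vH+D_vH)\,\rme^{-p_1}\rmd m,\qquad v=x^{k+1}.
\end{equation}
The right side has lower degree than the left. Hence \eqref{rec} determines every moment as the total mass times a polynomial in $N$. The $p_k$ are bounded on $\{p_1=1\}$, so the moments determine $m$.

The functional \eqref{schur} satisfies \eqref{rec} for positive integer $N$, and hence for all $N$. For $N\notin\Z$ it is realized by the $z$-measure. The reflection $\lambda_j\mapsto-\lambda_j$ transposes Young diagrams, so it changes $N$ into $-N$ in \eqref{schur}. This covers the negative integers.
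\end{proof}

In particular, reflection maps $m_N$ to $m_{-N}$. We define
\begin{equation}\label{Z}
\mathcal M_N=\frac{G_2(N+1)^2}{(2\pi)^N}\,m_N,\qquad
Z_N=\int\rme^{-\Str V}\rmd\mathcal M_N,\qquad
Z^J_N=\int_{\omega\subset J}\rme^{-\Str V}\rmd\mathcal M_N .
\end{equation}
For positive integer $N$, the Laguerre integral shows that $\mathcal M_N=\frac1{N!}\Delta^2\prod_j\frac{\rmd\lambda_j}{2\pi}$.

\subsection{Existence and Uniqueness}\label{sub:unique}

We prove that the ensemble of Theorem~\ref{t:sea} is $\PP_N\propto\rme^{-\Str V}m_N$. That it has infinitely many particles for $N\notin\Z$ is shown in Lemma~\ref{l:peel}.

\paragraph{Existence:}
We first check that $p_1^k\rme^{-\Str V}$ is integrable for all $k$. This is clear if $V$ is linear or $N\in\Z$. Otherwise note that $\Str V=\sum_j|\lambda_j|\,V(\lambda_j)/\lambda_j$, and that $V(x)/x\to+\infty$ as $|x|\to\infty$. For suitable $C$ and $R$,
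\[
\rme^{-\Str V}\le\rme^{-p_1}\exp\Big(C\sum_{|\lambda_j|\le R}|\lambda_j|\Big).
\]
Under $\rme^{-p_1}m_N$ the positive points are determinantal with a symmetric kernel. Their correlation functions are thus at most the products of the one-point function $\rho_1$, by Hadamard's inequality. For every $C'>0$ this gives
\[
\E\exp\Big(C'\sum_{0<\lambda_j\le R}\lambda_j\Big)\le\exp\int_0^R(\rme^{C'x}-1)\rho_1(x)\,\rmd x ,
\]
which is finite because $\int_0^\infty x\rho_1\le\E\,p_1$. The negative points obey the same bound, and H\"older's inequality proves the claim.

Insert $F\,\rme^{-\Str V}\chi(p_1/R)$ into \eqref{flat}, with $\chi$ a cutoff, and let $R\to\infty$. Under $\PP_N$ we obtain
\begin{equation}\label{vloop}
\E\big[\delta_vF+\big(D_v-\Str(vV')\big)F\big]=0,\qquad F=f(\Str h_1,\dots,\Str h_n).
\end{equation}
Here $v$ and the $h_i$ are smooth, vanish at $0$, and have derivatives of polynomial growth, while $f$ and its gradient are polynomially bounded. For $v=v_z$ we have $k_v=1/\big((z-x)(z-x')\big)$, so $D_v$ is the square of the resolvent. Also $\Lambda(u)=\Str\log(1-x/u)$. Hence \eqref{vloop} contains \eqref{loop}, and $\PP_N$ is an ensemble.

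For compactly supported $v$, the proof of Lemma~\ref{l:flow} applies unchanged to \eqref{vloop}. We use this below.

\paragraph{Uniqueness:}
Take any ensemble of the complex model. Theorem~\ref{t:local} applies on both half-lines, and there are finitely many poles outside any neighborhood of $0$. For $J=(\epsilon,\infty)$ and $J=(-\infty,-\epsilon)$, the one-particle weight in \eqref{gibbs} is $\exp\big(-qV(x)+O(\log|x|)\big)$ at infinity. Integrability forces $q=+1$ on the right and $q=-1$ on the left.

It remains to control the origin, where nothing has been assumed. Under the rescaling $z\mapsto\epsilon z$, the coefficients \eqref{coeff} become $\epsilon^2T(\epsilon z)$, $1/z$ and $\epsilon^2s(\epsilon z,\epsilon u)$. These are bounded on fixed annuli, in $L^2$ in the case of $T$, uniformly for $\epsilon\le1$. By \eqref{count}, the mean number of poles in each dyadic shell is bounded. Thus $\sum|\lambda_j|<\infty$ almost surely. The derivation of \eqref{fourth} applies at every non-real point of such an annulus, so
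\[
\E|Y(z)|\le C/|\im z|,\qquad |z|\le1 .
\]

Consider the remainder
\[
H(z)=z\Lambda'(z)-\sum_j\frac{|\lambda_j|}{z-\lambda_j}=\sum_{k\ge1}a_kz^{-k},
\]
which is holomorphic on $\C\setminus\{0\}$. For $z=\epsilon\rme^{\rmi\theta}$ we have $|\lambda\sin\theta|/|z-\lambda|\le\min(1,|\lambda|/\epsilon)$. Therefore $\int_0^{2\pi}|H\sin\theta|\,\rmd\theta$ is at most $2\pi$ times the number of poles with $|\lambda_j|>1$, plus a variable of mean $O(1+\log\epsilon^{-1})$. By Fatou's lemma it is almost surely $o(\epsilon^{-1/2})$ along some sequence $\epsilon\to0$. On the other hand,
\[
\int_0^{2\pi}H(\epsilon\rme^{\rmi\theta})\sin\theta\;\rme^{\rmi k\theta}\,\rmd\theta=\frac\pi\rmi\Big(a_{k+1}\epsilon^{-k-1}-a_{k-1}\epsilon^{-k+1}\Big),\qquad k\ge0,
\]
where $a_0=a_{-1}=0$. So all $a_k$ vanish. The poles form a configuration in $\Omega$, and $p_k=\Str x^k$.

Equation \eqref{loop} now says that \eqref{vloop} holds when $v$ and the $h_i$ lie in the span of the $v_z$. As $z\to\rmi\infty$, the functions
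\[
z^{k+2}v_z(x)-\sum_{j=0}^{k-1}z^{k-j}x^{j+1}=\frac{z\,x^{k+1}}{z-x}
\]
converge to $x^{k+1}$ with all their derivatives, under uniform polynomial bounds. Every term of \eqref{vloop} is dominated by a polynomial in $p_1$. By induction on $k$, equation \eqref{vloop} holds for all polynomials $v$ and $h_i$ which vanish at $0$. Thus $\rme^{\Str V}$ times the law of the ensemble is flat of rank $N$, and Lemma~\ref{l:flat} identifies it. \qed

\subsection{Removing Particles from the Sea}

The next lemma is the exact counterpart of the shifts $N\to N\mp1$ in \cite{mss}. Similar shifts of parameters are known for Palm measures of related determinantal processes \cite{buo}.

\begin{lemma}\label{l:peel}
Let $N\notin\Z$. Then $m_N$-almost every configuration has infinitely many particles of each kind. If $\omega=\omega'\cup\{x\}$, with $x$ the largest eigenvalue, then
\begin{equation}\label{peel1}
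\mathcal M_N(\rmd\omega)=x^{2N-2}\,\Pi_{\omega'}(x)^2\,\frac{\rmd x}{2\pi}\,\mathcal M_{N-1}(\rmd\omega')\qquad\text{on }\{x>\max\omega'\}.
\end{equation}
If $\omega=\omega'\cup\{\bar x\}$, with $\bar x$ the most negative anti-eigenvalue, then
\begin{equation}\label{peel2}
\mathcal M_N(\rmd\omega)=(2\sin\pi N)^2\,|\bar x|^{-2N-2}\,\Pi_{\omega'}(\bar x)^{-2}\,\frac{\rmd\bar x}{2\pi}\,\mathcal M_{N+1}(\rmd\omega')\qquad\text{on }\{\bar x<\min\omega'\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $A$ be the event that an eigenvalue exists. Apply Theorem~\ref{t:local}(c) to the ensemble with $V=x$ and $J=(\epsilon,\infty)$, and let $\epsilon\to0$. On $A$, the conditional density of $x$ given $\omega'$ is proportional to $x^{2N-2}\Pi_{\omega'}(x)^2\rme^{-x}$. So there is a measure $m'$ on $\Omega$ such that
\[
1_A\,m_N=x^{2N-2}\,\Pi_{\omega'}(x)^2\,\rmd x\;m'(\rmd\omega')\qquad\text{on }\{x>\max(\omega'\cup\{0\})\}.
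\]
On this set,
\begin{equation}\label{Pi}
1-p_1(\omega')/x\le\Pi_{\omega'}(x)\le1 .
\end{equation}
In particular $m'$ is finite on each $\{p_1\le R\}$.

We show that $m'$ is flat of rank $N-1$. Let $F'(\omega')$ be a test function for \eqref{flat} which vanishes unless $p_1<R$. Let $v$ equal $x^{k+1}$ on $[-R,R]$ and vanish outside $(-R-1,R+1)$. Let $\chi$ be a bump function supported in $[2R+2,2R+3]$. By Lemma~\ref{l:flow}, we may use \eqref{flat} for $m_N$ with
\[
F=1_A\,\chi(x)\,x^{2-2N}\,\Pi_{\omega'}(x)^{-2}\,F'(\omega').
\]
The functional $\Str_N$ of $\omega$ is the functional $\Str_{N-1}$ of $\omega'$ plus evaluation at $x$. Since $v$ vanishes near $x$, it follows that
\[
D_v(\omega)=D_v(\omega')+2\,\delta_v\log\Pi_{\omega'}(x),
\]
where $D_v(\omega')$ is taken at rank $N-1$. The last term cancels against the derivative of $\Pi^{-2}$, and what remains is \eqref{flat} for $m'$. By Lemma~\ref{l:flat}, $m'=c\,m_{N-1}$.

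To find $c$, use the one-row Schur functions $s_{(n)}$. They are non-negative on $\Omega$, and they satisfy
\[
\sum_{k\ge0}s_{(k)}(\omega')\,x^{-k}=\frac1{\Pi_{\omega'}(x)},\qquad s_{(n)}(\omega)=\sum_{k\le n}x^{n-k}s_{(k)}(\omega').
\]
Hence $x^n\Pi^2\le s_{(n)}(\omega)\,\Pi^2\le x^n$. As $x\to\infty$, the factor $\Pi$ increases to $1$. Therefore
\[
\int_As_{(n)}\,\rme^{-p_1}\rmd m_N\sim c\,\Gamma(n+2N-1),\qquad n\to\infty .
\]
Outside $A$ we have $s_{(n)}\le p_1^n/n!$, which contributes at most a power of $n$. By \eqref{schur} the total integral is
\[
\frac{\Gamma(N+n)^2}{\Gamma(N)^2\,n!}\sim\frac{\Gamma(n+2N-1)}{\Gamma(N)^2}.
\]
Thus $c=\Gamma(N)^{-2}>0$.

The event $A$ is invariant under the flows, so $1_Am_N$ is flat by Lemma~\ref{l:flow}. It is non-zero, and so $A$ has full measure by Lemma~\ref{l:flat}. Iterating shows that there are infinitely many eigenvalues. The relation $G_2(N+1)=\Gamma(N)G_2(N)$ gives \eqref{peel1}. Reflection gives the corresponding statements for anti-eigenvalues, with the constant
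\[
\Gamma(-N)^{-2}=\pi^{-2}\sin^2(\pi N)\,\Gamma(N+1)^2 .
\]
In the normalization \eqref{Z}, this is \eqref{peel2}.
\end{proof}

This completes the proof of Theorem~\ref{t:sea}.

\begin{proof}[Proof of Theorem~\ref{t:exact}]
The particles outside $J$ are the outermost ones. Remove them one at a time, using \eqref{peel1} $\ell$ times and \eqref{peel2} $\bar\ell$ times. Removing a particle of charge $q$ at $\lambda$ lowers the rank by $q$, and produces the factor $|\Sdet(\lambda-M)|^{2q}$ of the remaining configuration. It also splits a factor $|u-\lambda|^q$ off each $|\Sdet(u-M)|$ produced earlier. These last factors build the ratio of Vandermonde determinants in \eqref{exact}. Dropping the ordering of the removed particles gives $1/(\ell!\,\bar\ell!)$.
\end{proof}

\subsection{Tunneling on the Non-Physical Sheet}

\begin{proof}[Proof of Theorem~\ref{t:largeN}]
Part (a) follows from Proposition~\ref{p:genus}. For part (b), write $\lambda_i$ and $q_i$ for the positions and charges of the tunneled particles. Put $Q=\ell-\bar\ell$ and $f(x)=2\sum_iq_i\log(1-x/\lambda_i)$. Displaying the potential in brackets, we have
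\[
Z^J_{N-Q}\,\Big\langle\prod_i|\Sdet(\lambda_i-M)|^{2q_i}\Big\rangle^J_{N-Q}
=\prod_i|\lambda_i|^{2q_i(N-Q)}\;Z^J_{N-Q}\big[(V-\gs f)/\gs\big].
\]
Apply Proposition~\ref{p:genus} with $U=V-\gs f$ and $t'=t-Q\gs$, and expand its coefficients in $\gs$. This gives a complete expansion of the integrand in \eqref{exact}, uniformly on $\mathcal C^\ell\times\bar{\mathcal C}^{\bar\ell}$, with the coefficients of the matrix integral.

Up to a factor $1+O(\gs)$, only the planar free energy contributes, and the computation is the usual one \cite{msw07}. Its first variation combines with the explicit one-particle factors into the exponent $-\sum_iq_iV_{\rm eff}(\lambda_i)/\gs$. To first order, $\mu$ changes by $-\gs$ times the balayage of $\sum_iq_i\delta_{\lambda_i}$ onto $[0,b]$. The second variation and the Vandermonde factors therefore give the electrostatic energy of the point charges screened by the conductor $[0,b]$. The complement of $[0,b]$ has Green function $\log|(\zeta\zeta'-1)/(\zeta-\zeta')|$, and its conformal radius at $\lambda$ is $4\lambda(\lambda-b)/b$. Including the ratio of partition functions, the integrand is thus
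\begin{equation}\label{integrand}
\prod_i\frac{b\;\rme^{-q_iV_{\rm eff}(\lambda_i)/\gs}}{4\lambda_i(\lambda_i-b)}\;
\prod_{i<j}\left|\frac{\zeta(\lambda_i)-\zeta(\lambda_j)}{\zeta(\lambda_i)\zeta(\lambda_j)-1}\right|^{2q_iq_j}\big(1+O(\gs)\big).
\end{equation}
Opposite charges lie in disjoint compact sets, so Laplace's method applies to all orders. The Gaussian integral
\[
\frac1{\ell!}\int_{\R^\ell}\Delta(u)^2\,\rme^{-\sum u_i^2/2\alpha}\prod_i\frac{\rmd u_i}{2\pi}=\frac{G_2(\ell+1)}{(2\pi)^{\ell/2}}\,\alpha^{\ell^2/2}
\]
then yields \eqref{oneloop}.
\end{proof}

\section{Examples and Checks}\label{sec:examples}

\subsection{The Linear Potential}

Take $V=x$. By \eqref{peel2}, the density of the outermost anti-eigenvalue behaves as
\[
\Gamma(-N)^{-2}\,|\bar x|^{-2N-2}\,\rme^{-|\bar x|},\qquad\bar x\to-\infty .
\]
The constant $\Gamma(-N)^{-2}$ also appears as the normalization of the negative block of the Whittaker kernel in \cite[Theorem~III]{bo}. Now multiply \eqref{integrand} by $(2\sin\pi N)^2/2\pi$, and rescale so that $\gs=1$ and $b=4N$. For large $|\bar x|$ this gives the same function, with the constant $\frac{2N}\pi\sin^2(\pi N)\,N^{2N}\rme^{-2N}$. The two constants agree at large $N$ by Stirling's formula.

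\subsection{Cubic and Quintic Potentials}

The potential $V=x+\frac34x^2+\frac16x^3$ has $V(x)/x>0$, and
\[
t=\frac b4+\frac{9b^2}{32}+\frac{5b^3}{64},\qquad
2\,\mathsf M(x)=x^2+\Big(3+\frac b2\Big)x+2+\frac{3b}2+\frac{3b^2}8 .
\]
Since $\mathsf M>0$ on $[0,\infty)$, the model is regular one-cut for every $t>0$, and eigenvalues have no well to tunnel to. When $1-3b-\frac54b^2>0$, anti-eigenvalues have one at
\[
\bar x^\star=-\frac12\Big(3+\frac b2+\sqrt{1-3b-\tfrac54b^2}\Big).
\]
The only real well of this model outside the cut thus lies on the non-physical sheet.

For $V=x-\frac12x^3+\frac1{10}x^5$ and small $t$, the hypotheses of Theorem~\ref{t:largeN} hold with $x^\star$ near $\sqrt2$ and $\bar x^\star$ near $-\sqrt2$. Every mixed amplitude \eqref{oneloop} then occurs as a probability.

\subsection{The Toda Equation}

Add $\tau x$ to the potential. For $N\notin\Z$ the partition functions \eqref{Z} satisfy
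\begin{equation}
Z_N\,\partial_\tau^2Z_N-(\partial_\tau Z_N)^2=Z_{N+1}Z_{N-1}.
\end{equation}
To see this, push the measures $\frac12\big(p_1(\omega)-p_1(\omega')\big)^2\,m_N\otimes m_N$ and $N^2\,m_{N+1}\otimes m_{N-1}$ forward under $(\omega,\omega')\mapsto\omega\cup\omega'$. Both images are homogeneous of degree $2N^2+2$. Their moments against $\rme^{-p_1}$ are polynomials in $N$. These polynomials agree at positive integers, by the Toda equation for Hankel determinants. So the two images coincide, and it remains to integrate $\rme^{-\Str V}$. In particular, the recursion coefficient $Z_{N+1}Z_{N-1}/Z_N^2$ is the variance of $p_1$ at non-integer $N$ as well.

\subsection{A Solution Without a Gap}

Let $Y$ be the centered Gaussian holomorphic function on the upper half-plane with
\[
\E\,Y(z)Y(u)=0,\qquad\E\,Y(z)Y(\bar u)=-\frac1{(z-\bar u)^2}.
\]
Give $\Phi$ an independent additive constant which is uniform modulo $\pi$. This is a local ensemble with $T=r=s=0$. Indeed, averaging over the constant reduces to test functions of $Y$ alone. Gaussian integration by parts then reduces \eqref{loop} to the case $F=Y(u_1)Y(u_2)$, which is an identity of rational functions.

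The law of $\eta Y(x+\rmi\eta)$ is non-degenerate and independent of $x$ and $\eta$, so $Y$ is not meromorphic. The gap in Theorem~\ref{t:local} therefore cannot be omitted. This field describes the perturbative fluctuations in the bulk of a matrix model. On their own, these solve the loop equations with no particles, and discreteness is forced only once the spectrum ends somewhere.

\appendix

\section{The Genus Expansion at Non-Integer Rank}\label{app}

\begin{proposition}\label{p:genus}
Assume the hypotheses of Theorem~\ref{t:largeN}, with $\delta$ so small that $\mathsf M>0$ on $\overline J$. Then $\PP_N(0|0)=1-O(\rme^{-cN})$.

Moreover, let $U$ be real and holomorphic on a fixed neighborhood of $\overline J$, with $U(0)=0$, and let $(U,t')$ be close to $(V,t)$. As $N\to\infty$ through all real values, with $\gs=t'/N$,
\[
\log Z^J_N[U/\gs]\simeq\frac16\log\gs+\sum_{g\ge0}\gs^{2g-2}F_g(U,t'),
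\]
uniformly in $(U,t')$. The $F_g$ depend analytically on $(U,t')$ and do not depend on $N$. They are therefore the free energies of the matrix integral.
\end{proposition}

The proof follows the standard loop-equation scheme \cite{aps,bg1}. The new point is the a priori control of the sea.

By the implicit function theorem, $(U,t')$ is regular one-cut on $J\cap[0,\infty)$, with data which depend analytically on it. Also $U(x)/x\ge c>0$ on $J$. Below, $\mu$, $b$ and $\mathsf M$ refer to $(U,t')$, and all constants are uniform. Fix a compact interval $J'\subset J$ with $[0,b]$ in its interior, and put $\nu(h)=\Str_Nh-\mu(h)/\gs$.

\paragraph{Control of the Sea:}
Write $N=n+\alpha$, with $n$ an integer and $1\le\alpha<2$. Apply \eqref{peel1} $n$ times; for integer $N$ that formula is classical. The configuration splits into its $n$ largest eigenvalues $x_i$ and a remainder $\omega'$. Let $\QQ$ be the ordinary $n$-particle ensemble on $J\cap(0,\infty)$ with weight $\Delta^2\prod_ix_i^{2\alpha}\rme^{-U(x_i)/\gs}$. Our measure is proportional to $\mathcal R\cdot\QQ\otimes m_\alpha$, where
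\[
\mathcal R=1\big[\omega'\subset J,\ \max\omega'<\min_ix_i\big]\;\prod_i\Pi_{\omega'}(x_i)^2\;\rme^{-\Str_{\omega'}U/\gs}\le\rme^{-c\,p_1(\omega')/\gs}.
\]
Here $\Str_{\omega'}$ is the supertrace over $\omega'$, and we used \eqref{Pi}.

We use two standard estimates for ordinary ensembles \cite[\S3]{bg2}. The empirical measure deviates from equilibrium by more than $u$, when tested on a $C^1$ function of fixed compact support and unit norm, with probability at most $\exp(-cn^2u^2+Cn\log n)$. A closed set on which $V_{\rm eff}$ has a positive lower bound is occupied with probability $O(\rme^{-cn})$. The factors $x_i^{2\alpha}$ affect neither proof. They cost $\rme^{O(n\log n)}$ in the first, and in the second they change the conditional density of one particle by a fixed power of its position.

Let $L$ be the right endpoint of $J$. The map $x\mapsto N^{-2}+(1-N^{-2}/L)\,x$, applied to all particles, lowers the density of $\QQ$ on $[0,L]^n$ by at most a constant factor, including the Jacobian. Hence $\QQ(\min x_i\ge N^{-2})\ge c$. On this event, $\mathcal R\ge c$ whenever $p_1(\omega')\le N^{-3}$, again by \eqref{Pi}. Lemma~\ref{l:flat} then shows that the total mass of $\mathcal R$ is at least $cN^{-12}$.

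Our probability measure is consequently bounded by
\[
CN^{12}\;\QQ\otimes\big(\rme^{-cp_1/\gs}\,m_\alpha\big).
\]
It follows that
\begin{equation}\label{apriori}
\PP(\omega\not\subset J')=O(\rme^{-cN}),\qquad\E|\nu(h)|^j\le C_j\,\gs^{-2j/3}\,\|h\|^j_{C^1(J)} .
\end{equation}
The same argument applies without the restriction to $J$, for $U=V$ and for linear $U$, since $U(x)/x\ge c$ then holds on all of $\R$. This proves the first assertion of the proposition.

\paragraph{Iteration of the Loop Equations:}
For $h$ holomorphic near $\overline J$, put
\[
v(x)=\frac{x}{\mathsf M(x)}\oint\frac{\rmd\xi}{2\pi\rmi}\,\frac{h(\xi)}{(\xi-x)\sqrt{\xi(\xi-b)}},
\]
where the contour surrounds $\overline J$. Then $v(0)=0$, and $vy-h$ extends holomorphically to the exterior of $[0,b]$, including infinity. Therefore
\[
U'(x)v(x)-2\int k_v(x,x')\,\rmd\mu(x')=\oint\frac{\rmd\xi}{2\pi\rmi}\,\frac{v(\xi)y(\xi)}{\xi-x}=h(x)+\text{const}.
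\]
Stationarity of $\mu$ gives $(\mu\otimes\mu)k_v=\mu(vU')$, and $\nu$ annihilates constants.

Multiply $v$ by a cutoff in $C_c^\infty(J)$ which equals $1$ on $J'$. The flows of its real and imaginary parts preserve the event $\{\omega\subset J\}$. By Lemma~\ref{l:flow} and a truncation in $p_1$, equation \eqref{vloop} holds for our restricted measure. Taking $F=\prod_i\nu(h_i)$ and using \eqref{apriori}, we find
\begin{equation}\label{iter}
\E[\nu(h)F]=\sum_i\E\Big[\big(\mu(vh_i')+\gs\,\nu(vh_i')\big)\prod_{l\ne i}\nu(h_l)\Big]+\gs\,\E\big[(\nu\otimes\nu)(k_v)\,F\big]+O(\rme^{-cN}).
\end{equation}
By Cauchy's formula, $(\nu\otimes\nu)k_v$ is a contour integral of $v(\xi)\,\nu\big(1/(\xi-\cdot)\big)^2$.

A term with coefficient $\gs^k$ and $j$ factors of $\nu$ is $O(\gs^{k-2j/3})$, by \eqref{apriori}. Each use of \eqref{iter} raises $k-2j/3$ by at least $1/3$ and preserves the parity of $k+j$. Terms with $j=0$ are explicit contour integrals. Finitely many iterations thus expand $\E\,\nu(h)$ to any prescribed order, in odd positive powers of $\gs$. The coefficients depend only on $h$, $U$ and $t'$, and they do so analytically.

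\paragraph{Interpolation:}
The linear potential $\gamma x$, with $\gamma=4t'/b$, also has the cut $[0,b]$. The potentials $U_\tau=(1-\tau)\gamma x+\tau U$ have moment functions $(1-\tau)\gamma+\tau\mathsf M$. They satisfy all the estimates above, uniformly for $0\le\tau\le1$. Integrate the identity
\[
\partial_\tau\log Z^J_N[U_\tau/\gs]=-\gs^{-1}\,\E\,\Str(U-\gamma x)
\]
from $0$ to $1$. At $\tau=0$ the restriction to $J$ costs a factor $1+O(\rme^{-cN})$, and
\[
Z_N[\gamma x/\gs]=(2\pi)^{-N}G_2(N+1)^2\,(\gs/\gamma)^{N^2}.
\]
The asymptotic expansion of the Barnes function holds for real $N$, and it has the required form. This proves the proposition. \qed

\end{document}
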